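# THE PRICE OF INDEPENDENCE IN PROBABILISTIC HIERARCHIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A probabilistic hierarchy generates a random tree by letting every node choose its parent independently. We ask how well this model, with any number of internal nodes, can replace an arbitrary distribution over trees on $n$ leaves. A pair of leaves pays the $\gamma$-th power of the size of its smallest common cluster, and the expected cost of every pair must be controlled. We prove that there is a threshold exactly at Dasgupta's cost, $\gamma=1$. For fixed $\gamma\ge1$, a polylogarithmic loss always suffices, although no constant suffices at $\gamma=1$. For every fixed $0<\gamma<1$, the worst-case loss is polynomial in $n$. We also show that approximating the planar grid by expected merge heights, with heights monotone towards the root, requires polynomial distortion. The lower bounds follow from a general theorem on metric spaces that contain no approximate copy of a normed plane. Their polynomial exponents are positive but not explicit.

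## 1 INTRODUCTION

Gradient-based hierarchical clustering replaces a single tree by a parameterized distribution over trees. In the model of Zügner et al. (2022), each node draws its parent independently of all others. Independence is what makes the model tractable: paths to the root follow a Markov chain, and lowest common ancestor (LCA) probabilities have a closed form. It is natural to ask how much expressive power is given up in return.

Zügner et al. (2022, Theorem 9) state that the LCA probabilities of the model form a convex set. The model would then reproduce every mixture of the trees it contains. Mixtures matter whenever one hierarchy has to serve several graphs, or to treat all pairs fairly. On a path with $n$ nodes, for example, every tree separates some edge in a cluster of size $n$. A randomly shifted balanced tree gives every edge an expected cluster size of $O(\log n)$.

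Exact convexity fails already on four leaves (Sec. 2.1). The substantial question is whether it holds approximately, once arbitrarily many internal nodes are allowed. The answer turns out to depend sharply on the cost.

**Related work.** Dasgupta (2016) introduced the cost we study, including its variants with a function of the cluster size. Kollovieh et al. (2024) optimize its expectation over probabilistic hierarchies and show that, for one fixed graph, the optimum equals the discrete optimum. This does not address several graphs or per-pair guarantees. Bartal (1996) and Fakcharoenphol et al. (2004) embed all $n$-point metrics into random hierarchies, the latter with distortion $O(\log n)$. Their constructions share randomness between different clusters.

Our upper bound adapts the bandwidth argument of Feige (2000), with cluster-based coordinates as in Rao (1999). Our lower bounds relate to metric dichotomies. A metric space either contains all paths almost isometrically or distorts them polynomially (Matoušek, 1992; see Mendel, 2009). We prove a two-dimensional counterpart. The closest results we know are the width–volume inequalities of Guth (2017) and Papasoglu (2020), which have the Euclidean exponent, and the theorem of Wenger (2011). Wenger improves Euclidean filling inequalities by a factor $o(1)$ when normed spaces are asymptotically absent, assuming cone-type inequalities. David (2004) obtains a gain in dimension for uniformly non-flat subsets of Euclidean space. We need a gain in the exponent for general finite metrics.

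**Contributions.** We show that **(1)** for fixed $\gamma\ge1$, every distribution over trees is matched on all pairs, up to a polylogarithmic factor, by a probabilistic hierarchy of near-linear size. As our main result, we prove that **(2)** for every fixed $0<\gamma<1$ a polynomial factor is necessary, however large the model is. Moreover, **(3)** a factor $\Omega(\log^{1/3}n)$ is necessary for Dasgupta's cost itself, and **(4)** logarithmic-distortion embeddings into hierarchies with monotone heights cannot be realized by independent parent choices. The lower bounds rest on **(5)** a polynomial dichotomy for embeddings of planar grids into arbitrary metric spaces.

## 2 RANDOM HIERARCHY PRELIMINARIES

**Discrete hierarchies.** A hierarchy is a rooted tree on a leaf set $V$ of size $n$. For distinct leaves, $u\wedge v$ is their LCA and $|u\wedge v|$ is the number of elements of $V$ below it.

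**Probabilistic hierarchies.** A probabilistic hierarchy $\mathcal T=(\boldsymbol A,\boldsymbol B)$ has ordered internal nodes $z_1,\dots,z_{n'}$, with root $z_{n'}$. Leaf $v_i$ picks parent $z_k$ with probability $\boldsymbol A_{ik}$. A non-root node $z_k$ picks parent $z_l$, $l>k$, with probability $\boldsymbol B_{kl}$. All choices are independent. Internal nodes may remain unused, and we place no bound on $n'$.

### 2.1 THE PRICE OF INDEPENDENCE

For a distribution $\mathcal D$ over hierarchies and $\gamma>0$, let
$$d^{\mathcal D}_\gamma(u,v)=\mathbb E_{\mathcal D}\,|u\wedge v|^\gamma\quad(u\ne v),\qquad d^{\mathcal D}_\gamma(u,u)=0 .$$
This is an average of ultrametrics, hence a metric. The expected cost on a graph with edge distribution $P$ is $\sum P(u,v)\,d_\gamma^{\mathcal D}(u,v)$. For $\gamma=1$ it is the expected Dasgupta cost.

**Definition 1** (Price of Independence). *$D_\gamma(n)$ is the infimum of all $D$ such that, for every distribution $\mathcal D$ over hierarchies on $n$ leaves, some probabilistic hierarchy $\mathcal T$ satisfies $d^{\mathcal T}_\gamma\le D\,d^{\mathcal D}_\gamma$ on all pairs.*

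Equivalently, $\mathcal T$ costs at most $D$ times as much as $\mathcal D$ on all graphs simultaneously.

**Exact convexity.** The probability that $z_1=v_i\wedge v_j$ is $\boldsymbol A_{i1}\boldsymbol A_{j1}$. Average two trees in which $z_1$ has children $\{v_1,v_2\}$ and $\{v_3,v_4\}$, respectively. Representing the average requires $\boldsymbol A_{11}\boldsymbol A_{21}=\boldsymbol A_{31}\boldsymbol A_{41}=1/2$ and $\boldsymbol A_{11}\boldsymbol A_{31}=0$, which is impossible. The argument of Zügner et al. shows that the model lies *inside* the convex hull of discrete hierarchies. This inclusion suffices for their integrality result, which is unaffected.

Throughout, $B(u,r)$ is a closed ball.

**Lemma 1.** *In the metric $d^{\mathcal D}_\gamma$ we have $|B(u,r)|\le2(2r)^{1/\gamma}$ for all $r\ge1/2$. (See proof in App. A.1)*

## 3 WHAT INDEPENDENT PARENT CHOICES CAN EXPRESS

**Outline.** Independent choices can simulate a random cut of a line, and for $\gamma\ge1$ one line is enough (Sec. 3.1). They cannot simulate a random straight cut of a plane (Sec. 3.2). In Sec. 3.3 we turn this qualitative obstruction into a polynomial one, and in Sec. 3.4 we derive the lower bounds.

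### 3.1 Linear and convex costs

The *dyadic chain* has nodes $(j,x)$ for $0\le j\le J$ and $x\in2^j\mathbb Z$. For $j<J$, node $(j,x)$ has parent $(j+1,x)$ if $2^{j+1}$ divides $x$. Otherwise it picks $(j+1,x\pm2^j)$ by a fair coin. All nodes of level $J$ attach to the root.

Paths in this chain are martingales and never cross. Two paths that start at distance $\Delta$ on level $0$ therefore keep expected distance $\Delta$, so
$$\Pr[\text{the paths are still distinct at level }j]\le\Delta/2^j. \tag{1}$$
For $\gamma\ge1$, Lemma 1 says that balls grow at most linearly. This lets us place the leaves on a line without crowding them.

**Theorem 1.** *Fix $\gamma\ge1$. Then $D_\gamma(n)=O(\log^{3\gamma+3}n)$. The bound is attained with $O(n\log n)$ internal nodes and at most two possible parents per node. (See proof in App. A.1)*

### 3.2 Coalescence metrics

Cluster sizes depend on all leaves at once. We first express them through pairs of paths.

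**Definition 2** (Coalescence Metric). *Fix a probabilistic hierarchy and weights $\mu(W)\ge0$ on the sets $W$ of its nodes. For distinct leaves let*
$$d(u,v)=\sum_W\mu(W)\Pr[\text{the tree path between }u\text{ and }v\text{ meets }W]. \tag{2}$$
*A coalescence metric is a metric obtained by restricting such a function to a set of leaves.*

A *height function* is a map $h\ge0$ on internal nodes with $h(z)\le h(z')$ whenever $z'$ is a possible parent of $z$.

**Lemma 2.** *For $0<\gamma\le1$, the metric $d_\gamma^{\mathcal T}$ has the form (2). So does $\mathbb E\,h(u\wedge v)$, for every height function $h$. (See proof in App. A.2)*

Number the nodes $x_1,x_2,\dots$, with the leaves first and then $z_1,\dots,z_{n'}$. Let $\mathscr F_t$ be the $\sigma$-algebra of the parent choices of $x_1,\dots,x_t$. For disjoint nonempty leaf sets $P,Q$, let $\tau(P,Q)$ be the first $t$ at which these choices join a leaf of $P$ to a leaf of $Q$. The next lemma says that two groups cannot produce common randomness before they meet.

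**Lemma 3.** *Let $y\ge0$ be a function of the root paths of $P$, and $y'$ a function of the root paths of $Q$. Every event $G\in\mathscr F_{\tau(P,Q)}$ satisfies*
$$\Pr[G]\cdot\mathbb Ey\le6\,\mathbb E|y-y'|+2\,\mathbb E[y\mathbf 1_G].$$
*(See proof in App. A.2)*

**Definition 3** (Plane-Free Class). *Let $\mathcal C$ be a class of finite metric spaces, closed under scaling and taking subspaces. It contains a plane if there is a norm on $\mathbb R^2$ whose finite subsets all embed into members of $\mathcal C$ with distortion arbitrarily close to $1$. Otherwise it is plane-free.*

**Theorem 2.** *The class of coalescence metrics is plane-free. (See proof in App. A.3)*

The idea is that a normed plane forces all cuts to be straight lines. Distant groups of leaves can read off the position of such a line. By Lemma 3, a vertical line requires top and bottom to meet before left and right do. A horizontal line requires the opposite.

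### 3.3 A power saving for plane-free metrics

An *$r$-chain* is a sequence of points with consecutive distances at most $r$.

**Theorem 3.** *For every plane-free class $\mathcal C$ there are $\eta\in(0,1)$ and $C$ with the following property. For every $N$-point space in $\mathcal C$ and every $r>0$, the points can be colored with two colors so that each monochromatic $r$-chain has diameter at most $CrN^{(1-\eta)/2}$. (See proof in App. A.4)*

Triangulate the grid $[m]^2$ by adding parallel diagonals. By the Hex theorem (Gale, 1979), under any two-coloring each square sub-box contains a monochromatic path between two opposite sides. We call such a path a *crossing*. In particular, Theorem 3 fails for the plane itself.

**Corollary 1.** *For every plane-free class $\mathcal C$ there are $\eta\in(0,1)$ and $C_0\ge1$ with the following property. Suppose $f$ maps $[m]^2$ into a member of $\mathcal C$, and sends horizontal and vertical neighbors to points at distance at most $\kappa$. Then the triangulated grid has a two-coloring in which the image of every monochromatic component has diameter at most $C_0\kappa m^{1-\eta}$.*

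*Proof.* Apply Theorem 3 to the image of $f$ with $r=2\kappa$. □

The ends of a crossing of the whole grid have distance at least $m-1$. Applying the corollary to the rescaled finite subsets of an arbitrary metric space $H$ therefore gives a dichotomy. *Either all grids $([m]^2,\ell_1)$ embed into $H$ with distortion at most $3$, or they require distortion $\Omega(m^\eta)$ for some $\eta>0$.* Here we use that every normed plane is within distortion $2$ of $\ell_1^2$.

### 3.4 Lower bounds

From now on, $\eta$ and $C_0$ are the absolute constants that Corollary 1 gives for coalescence metrics. The following is our **main result**.

**Theorem 4.** *For every fixed $0<\gamma<1$,*
$$D_\gamma(n)=\Omega\!\left(n^{\eta\min\{\gamma^2,\,(1-\gamma)/2\}}/\log n\right).$$
*(See proof in App. A.5)*

Together with Theorem 1, this shows that the price of independence is subpolynomial if and only if $\gamma\ge1$. At the threshold it lies between two powers of $\log n$.

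**Theorem 5.** *$D_1(n)=\Omega(\log^{1/3}n)$. (See proof in App. A.6)*

The last bound concerns expected heights, which are linear in the LCA probabilities.

**Theorem 6.** *Let a probabilistic hierarchy on the leaves $[m]^2$ and a height function $h$ satisfy*
$$\|u-v\|_1\le\mathbb E\,h(u\wedge v)\le D\,\|u-v\|_1\qquad\text{for all }u\ne v.$$
*Then $D=\Omega(m^\eta)$.*

*Proof.* By Lemma 2, Corollary 1 and the Hex theorem, $m-1\le C_0Dm^{1-\eta}$. □

### 3.5 Further considerations

**Distance from convexity.** Let $2^J\ge m$. Give the root of the dyadic chain height $2^{J+1}$ and all other nodes height $0$. Attaching $(x,y)$ at position $x$ yields expected height exactly $2|x-x'|$. Attaching it at position $y$ yields $2|y-y'|$. The average is the grid metric. By Theorem 6, the midpoint of two probabilistic hierarchies can thus be polynomially far from every probabilistic hierarchy.

**Mixtures.** A mixture of $K$ probabilistic hierarchies has a component of weight at least $1/K$. Allowing such mixtures in Definition 1 lowers the price by at most a factor $K$. For $\gamma<1$, a polylogarithmic loss therefore needs polynomially many components.

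**Computation.** Theorem 1 is constructive. Suppose we are given cost budgets on some pairs, and some unknown distribution meets them all. The shortest-path metric of the budgets, truncated at $n^\gamma$, dominates that distribution's metric and so obeys Lemma 1. The randomized polynomial-time construction of App. A.1 then meets all budgets up to the factor in Theorem 1.

**Limitations.** The constant $\eta$ comes from a compactness argument, and we have no numerical lower bound for it. Our results concern expected costs. They make no claim about Soft-Das or the Tree-Sampling Divergence.

## 4 CONCLUSION

Independent parent choices suffice, up to polylogarithmic factors, to match any distribution over trees under Dasgupta's cost. They do not suffice for any strictly concave power of the cluster size, nor for embedding the planar grid by monotone heights. In these cases the loss is polynomial, and adding internal nodes does not remove it. The correct power of $\log n$ at $\gamma=1$, between $1/3$ and $6$, remains open.

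## A PROOFS

### A.1 Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $s=(2r)^{1/\gamma}\ge1$. By Markov's inequality, each $v\in B(u,r)$ lies with probability at least $1/2$ in the largest cluster of size at most $s$ containing $u$. Hence $|B(u,r)|/2\le s$. □

*Proof of Theorem 1.* We use only that $d=d_\gamma^{\mathcal D}$ has nonzero values in $[1,n^\gamma]$ and obeys Lemma 1. Let $L=\lfloor\log_2n\rfloor+1$ and $J=\lceil\gamma\log_2n\rceil$.

**Clusters.** For each scale $s\in\{1,2,4,\dots,2^J\}$, partition $V$ into $L$ classes. Each class consists of clusters of diameter at most $2Ls$, at mutual distances greater than $s$. The construction is standard (Linial & Saks, 1993). To form one class, let $U$ be the unassigned points and pick $x\in U$. Take the least $i\ge0$ with $|U\cap B(x,(i+1)s)|\le2|U\cap B(x,is)|$, so that $i\le\log_2n$. Make $U\cap B(x,is)$ a cluster, delete $B(x,(i+1)s)$ from $U$, and repeat. Each class takes at least half of the unassigned points.

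**A map to the line.** For each cluster $S$ of scale $s_S$, draw $\alpha_S$ independently and uniformly from $\{1/s_S,2/s_S,\dots,1\}$. Set
$$\phi(u)=\sum_S\alpha_S\max\{0,\;s_S/2-d(u,S)\}.$$
The terms of one class are nonnegative and $1$-Lipschitz, and have disjoint supports. So $\phi$ is $L(J+1)$-Lipschitz. Its values lie in $[0,L2^J]$.

Fix an interval $I$ of length $r\ge1$ and put $\rho=18Lr$. For a sequence $v_1,\dots,v_k$ and $i\ge2$, let $\delta_i=d(v_i,\{v_1,\dots,v_{i-1}\})$. If $\delta_i>\rho$, take the largest power of two $s$ with $3Ls\le\delta_i$, and the cluster $S\ni v_i$ of that scale. The variable $\alpha_S$ does not affect $\phi(v_1),\dots,\phi(v_{i-1})$, and has coefficient $s/2$ in $\phi(v_i)$. Given all other variables, $\phi(v_i)\in I$ has probability at most $3r/s\le\rho/\delta_i$. Thus
$$\Pr[\phi(v_1),\dots,\phi(v_k)\in I]\le\prod_{i\ge2}\min\{1,\rho/\delta_i\}.$$
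By Lemma 1 and $\gamma\ge1$, every $u$ satisfies
$$\sum_v\min\{1,\rho/d(u,v)\}\le|B(u,\rho)|+\sum_{j=0}^J2^{-j}|B(u,2^{j+1}\rho)|\le12(J+1)\rho^{1/\gamma}=:b.$$
Summing over sequences gives $\mathbb E|\phi^{-1}(I)|^k\le n(kb)^k$. So $|\phi^{-1}(I)|>2kb$ has probability at most $n2^{-k}$.

Only polynomially many intervals $[x-2^j,x+2^j]$, with $0\le j\le J$ and $x\in2^j\mathbb Z$, meet $[0,L2^J]$. Take $k$ a large multiple of $\log n$. With probability at least $1/2$, each of these intervals receives at most $\Lambda2^{j/\gamma}$ leaves, where $\Lambda=O(\log^3n)$. Fix such a $\phi$.

**The hierarchy.** Attach $u$ to node $(0,\lfloor\phi(u)\rfloor)$ of the dyadic chain. A leaf can reach at most two nodes per level, and we discard unreachable nodes. All leaves below $(j,x)$ lie in $\phi^{-1}[x-2^j,x+2^j]$, so an LCA at level $j$ costs at most $\Lambda^\gamma2^j$. Distinct leaves start at distance $\Delta\le(L(J+1)+1)\,d(u,v)$. By (1),
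$$d_\gamma^{\mathcal T}(u,v)\le\Lambda^\gamma+\sum_{j=1}^J\frac{\Delta}{2^{j-1}}\Lambda^\gamma2^j+\frac{\Delta}{2^J}n^\gamma=O(\log^{3\gamma+3}n)\,d(u,v).\qquad\square$$

### A.2 Proof of Lemmas 2 and 3

*Proof of Lemma 2.* For a nonempty leaf set $S$, let $W_S$ be the union of its root paths. The cluster $u\wedge v$ contains a leaf of $S$ exactly when the tree path between $u$ and $v$ meets $W_S$.

For fixed $W$, the event $W_S=W$ depends only on the choices of nodes in $W$. The event that the path between $u$ and $v$ avoids $W$ depends only on the choices of nodes outside $W$. The two events are independent. So the probability that $u\wedge v$ contains a leaf of $S$ has the form (2), with $\mu(W)=\Pr[W_S=W]$.

Summing over singletons $S$ gives $\gamma=1$. For $\gamma<1$, let $S$ contain each leaf independently with probability $1-e^{-t}$, and use
$$s^\gamma=\frac{\gamma}{\Gamma(1-\gamma)}\int_0^\infty(1-e^{-ts})\,t^{-1-\gamma}\,dt.$$
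Each nonempty $S$ receives finite total weight, because its probability is at most $\min\{1,t\}$. For heights, integrate over the sets $W=\{z:h(z)>t\}$ with $0\le t<\max h$. □

*Proof of Lemma 3.* We may assume $\mathbb Ey=2$. Let $\tau=\tau(P,Q)$, $Y_t=\mathbb E[y\mid\mathscr F_t]-2$ and $Y'_t=\mathbb E[y'\mid\mathscr F_t]-2$.

Whether $x_t$ lies on a root path of $P$ is known at time $t-1$. If it does not, then $Y_t=Y_{t-1}$. The same holds for $Q$ and $Y'$. For $t\le\tau$, the node $x_t$ cannot lie on root paths of both sets. So at most one of the two martingales moves at each such step. Hence $Y_tY'_t$, stopped at $\tau$, is a martingale with initial value $0$.

Let $\sigma$ be the minimum of $\tau$ and the first time with $\max\{|Y_t|,|Y'_t|\}\ge1$. Let $E$ be the event that this inequality holds at $\sigma$. Put $a=\min\{|Y_\sigma|,|Y'_\sigma|\}$ and $\Delta=|Y_\sigma-Y'_\sigma|$.

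We have $a\le1$, since $Y_0=0$ and only one martingale moves at a time. Therefore $Y_\sigma Y'_\sigma\ge a^2-\Delta$. On $E$ we also have $a\ge1-\Delta$, so $a^2\ge2a-1\ge1-2\Delta$. It follows that
$$0=\mathbb E[Y_\sigma Y'_\sigma]\ge\Pr[E]-3\,\mathbb E\Delta\ge\Pr[E]-3\,\mathbb E|y-y'|.$$
Outside $E$ we have $\mathbb E[y\mid\mathscr F_\tau]>1$, so $\Pr[G\setminus E]\le\mathbb E[y\mathbf 1_G]$. Add the two bounds and multiply by $2$. □

### A.3 Proof of Theorem 2

Suppose coalescence metrics $d_i$, on finite sets increasing to $\mathbb Q^2$, converge pointwise to $\|u-v\|$ for some norm. Given a sampled tree and a set $W$, let $\Pi_W$ be the partition in which distinct leaves satisfy $u\sim v$ when their tree path avoids $W$.

**A limit measure.** Let $\Omega$ be the space of partitions of $\mathbb Q^2$ with at least two classes, in the product topology. It is locally compact, and the compact open sets $\{u\not\sim v\}$ cover it. Let $\pi_i=\sum_W\mu_i(W)\,\mathrm{Law}(\Pi_W)$, where $\Pi_W$ is restricted to the domain of $d_i$ and extended by singletons.

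For large $i$ we have $\pi_i(u\not\sim v)=d_i(u,v)$. So a subsequence converges vaguely to a measure $\pi$ with $\pi(u\not\sim v)=\|u-v\|$. In particular, $\pi_i(F)\to\pi(F)$ for every event $F$ that depends on finitely many points and forces two of them apart, since such an event is compact and open.

**All cuts are straight.** As in Lee & Raghavendra (2010) and Cheeger & Kleiner (2010), we use tight triangle inequalities. If $v$ lies on the segment $[u,w]$, then
$$\mathbf 1[u\not\sim v]+\mathbf 1[v\not\sim w]-\mathbf 1[u\not\sim w]$$
is nonnegative and has integral $0$. For almost every partition, therefore, $v\sim u$ or $v\sim w$ holds for all such rational triples. Every union of classes is then closed under rational convex combinations.

Two rational polytopes that intersect share a rational point. So a class and its complement have disjoint convex hulls and are separated by a line. Hence each class contains the rational points of an open half-plane. Three open half-planes cannot be pairwise disjoint. There are thus exactly two classes, separated by a unique line.

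A line through a fixed point splits the vertices of every small rational triangle around that point. Such lines therefore have measure $0$. Thus $\pi$ corresponds to a locally finite measure $\lambda$ on lines. By continuity, the lines separating any two real points $u,v$ have measure $\|u-v\|$. Since this is positive in every direction, the support of $\lambda$ contains two nonparallel lines $\ell_1,\ell_2$.

**Four groups of leaves.** Choose four small disjoint open discs. Two are centered on $\ell_1$ and lie strictly on opposite sides of $\ell_2$. The other two are placed likewise with the roles exchanged. In each disc, fix a rational pair strictly separated by the line through its center.

Let $U_1$ be a small neighborhood of $\ell_1$. Its lines split the fixed pairs in the first two discs and separate the last two discs from each other. Define $U_2$ symmetrically. Then $m_k=\lambda(U_k)$ is positive and finite for $k=1,2$.

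A line that splits a fixed pair is determined by the partition of the rational points in that disc. Given $\varepsilon>0$, we can therefore approximate $U_k$ from either of its two discs. This gives finite sets $P_k,Q_k$, one in each disc and containing its fixed pair. It also gives events $F_k,F'_k$, depending only on $P_k$ and $Q_k$ respectively. Each event forces its pair apart and differs from $U_k$ in $\pi$-measure less than $\varepsilon$.

Let $G_1$ be the event that $P_1\cup Q_1\cup P_2\cup Q_2$ splits into exactly two classes, one containing $P_2$ and the other $Q_2$, with both classes meeting $P_1$ and $Q_1$. Define $G_2$ symmetrically. Up to null sets, $U_k\subseteq G_k$. So for large $i$ and $k=1,2$,
$$\pi_i(F_k)>m_k-\varepsilon,\qquad\pi_i(F_k\triangle F'_k)<2\varepsilon,\qquad\pi_i(F_k\setminus G_k)<\varepsilon. \tag{3}$$

**The order of meetings.** Work in the $i$-th hierarchy and let $\tau_k=\tau(P_k,Q_k)$. We claim that if $\Pi_W\in G_1$ for some $W$, then $\tau_1<\tau_2$.

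Take $u\in P_2$ and $v\in Q_2$ that are joined at time $\tau_2$. Their tree path contains some $x\in W$, say on the root path of $u$. The class of $u$ contains some $p\in P_1$ and $q\in Q_1$. The paths from $u$ to $p$ and to $q$ avoid $x$. So $x\ne u$, and $p,q$ lie below the child $x'$ of $x$ in the direction of $u$. They are joined before $x'$ chooses its parent, whereas $u$ and $v$ are not. This proves the claim.

Apply Lemma 3 to $P_1,Q_1$, the event $G=\{\tau_2\le\tau_1\}$, and
$$y=\sum_W\mu_i(W)\mathbf 1[\Pi_W\in F_1],\qquad y'=\sum_W\mu_i(W)\mathbf 1[\Pi_W\in F'_1].$$
By the claim, $\mathbb E[y\mathbf 1_G]\le\pi_i(F_1\setminus G_1)$. With (3) we obtain $\Pr[\tau_2\le\tau_1]\le14\varepsilon/(m_1-\varepsilon)$. Symmetrically, $\Pr[\tau_1\le\tau_2]\le14\varepsilon/(m_2-\varepsilon)$. These probabilities sum to at least $1$, a contradiction for small $\varepsilon$. □

### A.4 Proof of Theorem 3

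Besides Gromov's compactness theorem, we use the following published facts about a compact metric space $Y$ with two-dimensional Hausdorff measure $\mathcal H^2$.

- **(F1)** Suppose $Y$ has topological dimension $2$, $\mathcal H^2(Y)<\infty$, and $\liminf_{r\to0}\mathcal H^2(B(y,r))/r^2>0$ for $\mathcal H^2$-almost every $y$. Then $Y$ contains a bi-Lipschitz image of a planar set of positive measure (David & Le Donne, 2020, Theorem 1.1, based on Bate, 2020; with Kirchheim, 1994, Lemma 4).
- **(F2)** If $Y$ contains such an image, then for some norm on $\mathbb R^2$ all finite subsets embed into $Y$ with distortion arbitrarily close to $1$ (Kirchheim, 1994; see Wenger, 2011, Corollary 2.2).
- **(F3)** If a finite Borel measure $\nu'$ vanishes on a Borel set $E$, then $\nu'(B(y,r))=o(r^2)$ for $\mathcal H^2$-almost every $y\in E$ (Federer, 1969, 2.10.19).
- **(F4)** Topological dimension is at most Hausdorff dimension (Hurewicz & Wallman, 1941). If it is at most $1$, then $Y$ is covered by two finite families, each consisting of pairwise disjoint closed sets of arbitrarily small diameter (Ostrand, 1965).

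Fix a plane-free class $\mathcal C$. A *family* $\mathcal F$ is a finite list of nonempty subsets of a space $X\in\mathcal C$. Write $\rho_S$ for the diameter of $S$, and let $a(\mathcal F)=\sum_S\rho_S^2$ be the *area*. Two members are adjacent if they intersect. The *width* $w(\mathcal F)$ is the least $R$ for which the members can be two-colored so that the union of each monochromatic component has diameter at most $R$. The empty family has width $0$.

The plan is to halve the area while increasing the scale by a constant factor, and then to iterate.

**Lemma 4.** *Let $\mathcal G\subseteq\mathcal F$ have width at most $s$. Suppose the $s$-neighborhood of each member of $\mathcal F\setminus\mathcal G$ is contained in a member of $\mathcal F'$. Then $w(\mathcal F)\le\max\{s,w(\mathcal F')\}$.*

*Proof.* Color $\mathcal G$ and $\mathcal F'$ optimally. Give each member of $\mathcal F\setminus\mathcal G$ the color of a chosen container in $\mathcal F'$. A monochromatic component of $\mathcal G$ lies in the container of every member of $\mathcal F\setminus\mathcal G$ that it touches. So each monochromatic component of $\mathcal F$ either lies within $\mathcal G$ or is covered by one monochromatic component of $\mathcal F'$. □

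The next lemma is the only place where plane-freeness is used.

**Lemma 5.** *For all $c,M>0$ there is $\delta\in(0,1/2]$ with the following property. Let $Y\subseteq X\in\mathcal C$, and let $\mu$ be a measure on $X$ such that every $y\in Y$ satisfies*
$$\mu(B(y,r))\ge cr^2\quad(\delta\le r\le1),\qquad\mu(B(y,10))\le M.$$
*Then the family $\{B(y,\delta):y\in Y\}$ has width at most $1$.*

*Proof.* **Bounded sets.** We first show that for each $\varepsilon\in(0,1]$, some $\delta(\varepsilon)\le\varepsilon$ gives width at most $\varepsilon$ whenever $Y$ has diameter at most $2$. Otherwise, take counterexamples $Y_i$ with $\delta_i\to0$.

Move all mass within distance $1$ of $Y_i$ to a nearest point of $Y_i$. This gives measures $\nu_i$ on $Y_i$ of total mass at most $M$, with $\nu_i(B(y,2r))\ge cr^2$ for $\delta_i\le r\le1$. The $Y_i$ are thus uniformly totally bounded. Along a subsequence, inside a common compact space, $Y_i\to Y_\infty$ in Hausdorff distance and $\nu_i\to\nu$ weakly. The measure $\nu$ is supported on $Y_\infty$, and $\nu(B(y,3r))\ge cr^2$ for all $y\in Y_\infty$ and $0<r\le1$.

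Counting maximal separated subsets of compact sets shows that $\mathcal H^2\le C'\nu$ on $Y_\infty$, for a constant $C'$. So $\mathcal H^2=g\nu$ there, with $g$ bounded. Apply (F3) to $E_k=\{g\ge1/k\}$ and the restriction of $\nu$ to its complement. For almost every $y\in E_k$ we get
$$\mathcal H^2(Y_\infty\cap B(y,r))\ge\big(cr^2/9-o(r^2)\big)/k.$$
The sets $E_k$ exhaust $Y_\infty$ up to an $\mathcal H^2$-null set, so the density condition of (F1) holds.

If $Y_\infty$ had topological dimension $2$, then (F1) and (F2) would show that $\mathcal C$ contains a plane, because finite subsets of $Y_\infty$ are limits of subsets of the $Y_i$. By (F4), its dimension is therefore at most $1$. Take the two families from (F4), with diameters at most $\varepsilon/2$. Assign each $y\in Y_i$ to a set containing a nearest point of $Y_\infty$, and color $B(y,\delta_i)$ by the family of that set. Sets in the same family have positive distance. For large $i$ the width is thus at most $\varepsilon$, a contradiction.

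**General sets.** Take a maximal subset of $Y$ with mutual distances greater than $1$, and split $Y$ into pieces of radius at most $1$ around these centers. The balls of radius $1/2$ around the centers are disjoint. So at most $4M/c$ centers lie within distance $6$ of any given one, counting itself. Greedily group the pieces into $J=\lceil4M/c\rceil$ classes so that pieces in one class are more than $4$ apart.

Put $r_{J+1}=1$, $r_j=\delta(r_{j+1}/2)$ for $j=J,\dots,1$, and $\delta=r_1$. Let $\mathcal F_j$ consist of the balls $B(y,r_j)$ with $y$ in classes $j,\dots,J$. By the bounded case, the balls of class $j$ have width at most $r_{j+1}/2$. Lemma 4 gives $w(\mathcal F_j)\le\max\{1,w(\mathcal F_{j+1})\}$. Since $\mathcal F_{J+1}$ is empty, we are done. □

To apply Lemma 5 we need a lower bound on mass at all scales. We obtain it by cutting off thin parts, in a discrete version of the method of Gromov (1983) and Wenger (2011). Put $\Lambda=400$.

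**Lemma 6.** *Let $\mathcal F$ be a family and $K>0$. There is a family $\mathcal F^*$ consisting of members of $\mathcal F$, each of cost $\rho_S^2$, and of further sets called caps, each of cost $\Lambda\rho_S^2$, such that:*

1. *all caps have diameter at most $K$, and the total cost is at most $a(\mathcal F)$;*
2. *$w(\mathcal F)\le\max\{2K,w(\mathcal F^*)\}$;*
3. *for each $x$ in a member of $\mathcal F^*$ and $0<r\le K$, the members meeting $B(x,r)$ cost at least $r^2/(144\Lambda)$ in total.*

*Proof.* Discard all singletons, which does not affect the width.

**Surgery.** Given $x$ and $0<t\le K$, split the members meeting $B(x,t)$ into three groups. Let $\mathcal M_0$ be those not contained in the ball. Let $\mathcal M_1$ be those contained in the ball and adjacent to $\mathcal M_0$. Let $\mathcal M_2$ be the rest. A *surgery* deletes all three groups and adds, as a cap, the union of each connected component of $\mathcal M_0\cup\mathcal M_1$.

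Given a coloring of the new family, color the old one as follows. Untouched members keep their color, members of $\mathcal M_0$ take the color of their cap, $\mathcal M_1$ is red, and $\mathcal M_2$ is blue. A blue component meeting $\mathcal M_2$ stays in $\mathcal M_2$. A red component containing a member of $\mathcal M_1$ whose cap is blue stays in $\mathcal M_1$. Both kinds have diameter at most $2t$. Every other monochromatic component is covered by one of the new family. So surgeries preserve property 2.

**The size of the caps.** Let $\ell(t)$ be the sum of $\rho_S$ over all members with
$$d(x,S)\le t\le d(x,S)+2\rho_S.$$
All of $\mathcal M_0$ is counted. A member of $\mathcal M_1$ is counted if its diameter is at least that of one of its neighbors in $\mathcal M_0$. Merge each other member of $\mathcal M_1$ into such a neighbor. This at most triples the neighbor's diameter. Each cap is a connected union of the resulting sets. Hence the diameters of the caps sum to at most $3\ell(t)$, and the caps cost at most $9\Lambda\ell(t)^2$.

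**The final family.** Let $b(t)$ be the total cost of the members meeting $B(x,t)$. Perform a surgery whenever some $x,t$ satisfy $3\ell(t)\le K$ and $9\Lambda\ell(t)^2<b(t)$. The cost strictly decreases and the number of members does not increase. Since $X$ is finite, the process stops. Its result $\mathcal F^*$ has properties 1 and 2.

Fix $x$ in a member of $\mathcal F^*$, and put $u(r)=\int_0^r\ell(t)\,dt$. Then $0<u(r)\le2b(r)$ for $r>0$. Since no surgery applies, for almost every $t\le K$,
$$u'(t)\ge\min\left\{K/3,\sqrt{u(t)/(18\Lambda)}\right\}.$$
If $u(r)<r^2/(72\Lambda)$ for some $r\le K$, then the second term is the minimum throughout $(0,r)$. Integration gives $u(r)\ge r^2/(72\Lambda)$, a contradiction. Property 3 follows from $b\ge u/2$. □

**Lemma 7.** *There is $K>1$, depending only on $\mathcal C$, with the following property. For every family $\mathcal F$ with diameters at most $1$, there is a family $\mathcal F'$ with diameters at most $K$ such that*
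$$w(\mathcal F)\le\max\{K,w(\mathcal F')\},\qquad\sum_{S\in\mathcal F'}\max\{1,\rho_S\}^2\le a(\mathcal F)/2.$$

*Proof.* Take $\delta$ from Lemma 5 with $c=1/(576\Lambda)$ and $M=8000$. Put $I=\lceil4/\delta^2\rceil$ and $K_0=(2/\delta)^I$. Apply Lemma 6 with $K_0$, and write $a=a(\mathcal F)$.

**Choosing a scale.** The squared diameters of the caps sum to at most $a/\Lambda$. For some $s=(2/\delta)^i$ with $1\le i\le I$, the caps of diameter in $(\delta s/2,s]$ contribute at most $a/(\Lambda I)$ to this sum. Call a member of $\mathcal F^*$ *big* if its diameter exceeds $\delta s/2$, and *small* otherwise. Since $\delta s/2\ge1$, all big members are caps. Hence
$$\sum_{S\text{ big}}\max\{s,\rho_S\}^2\le\frac a\Lambda+\frac4{\delta^2}\cdot\frac a{\Lambda I}\le\frac{2a}\Lambda. \tag{4}$$

**The regular part.** Let $\mu$ place the cost of each small member on one of its points. Call a point $y$ of a small member *good* if

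- (i) no big member meets $B(y,s)$, and
- (ii) $\mu(B(y,10s))\le Ms^2$.

Let $y$ be good and $\delta s\le r\le s$. All members meeting $B(y,r/2)$ are small and lie in $B(y,r)$. By Lemma 6, $\mu(B(y,r))\ge cr^2$. Let $\mathcal G$ consist of the small members containing a good point. Each lies in a ball $B(y,\delta s)$ with $y$ good. Lemma 5, rescaled by $s$, gives $w(\mathcal G)\le s$.

**The rest.** Put into $\mathcal F'$ the $3s$-neighborhood of each big member. Its diameter is at most $7\max\{s,\rho_S\}$. Among the points violating (ii), take a maximal set with mutual distances greater than $20s$. It has at most $a/(Ms^2)$ points. Add the balls of radius $22s$ around them to $\mathcal F'$.

The $s$-neighborhood of each member of $\mathcal F^*\setminus\mathcal G$ lies in a member of $\mathcal F'$. With $K=44K_0$, Lemmas 4 and 6 give the claimed width bound, and all diameters are at most $K$. By (4), the sum in the statement is at most $98a/\Lambda+44^2a/M\le a/2$. □

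*Proof of Theorem 3.* Rescale so that $r=1/2$, and let $\mathcal F_0=\{B(x,r):x\in X\}$. Its diameters are at most $1$ and its area is at most $N$. Apply Lemma 7 repeatedly, rescaling each time. For $j\ge1$ we obtain families $\mathcal F_j$ with diameters at most $K^j$ and
$$w(\mathcal F_0)\le\max\{K^j,w(\mathcal F_j)\},\qquad\sum_{S\in\mathcal F_j}\max\{K^{j-1},\rho_S\}^2\le2^{-j}N.$$
At the first $j$ with $(2K^2)^j>K^2N$, the family $\mathcal F_j$ is empty. Hence $w(\mathcal F_0)\le K^j\le K^2N^\beta$, where $\beta=\log K/\log(2K^2)<1/2$. Color each point like its ball, and put $\eta=1-2\beta$. Consecutive points of an $r$-chain have intersecting balls, which proves the theorem. □

### A.5 Proof of Theorem 4

Put $\theta=\max\{0,1/\gamma-2\}$ and $\sigma=(2+\theta)\gamma=\max\{1,2\gamma\}$. Let $m=2^k$ be maximal with $m^{2+\theta}\le n$, and let $q_j=2^{\lfloor\theta j\rfloor}$.

**The distribution.** Use the leaves $[m]^2\times[q_k]$. Draw a shift uniformly from $\{0,\dots,m-1\}^2$. For $0\le j\le k$, a cluster of level $j$ is the product of a cell of the shifted lattice of side $2^j$ with one of the consecutive blocks of length $q_j$. Put one cluster above level $k$. Attach it and any surplus leaves to a new root.

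A cluster of level $j$ costs at most $2^{\sigma j}$. Horizontal or vertical neighbors in one layer are separated at level $j$ with probability $2^{-j}$. Their distance in $d_\gamma^{\mathcal D}$ is therefore at most
$$\sum_{j=0}^k2^{-j}2^{\sigma(j+1)}\le4(k+1)m^{\sigma-1}=:\kappa. \tag{5}$$
For $i\le q_j$, the leaves $(x,1)$ and $(x,i)$ have distance at most $2^{\sigma j}\le\kappa2^j$.

**A crowded ball.** Suppose $d=d_\gamma^{\mathcal T}\le D\,d_\gamma^{\mathcal D}$. Note that $D\kappa\ge1$. By Lemma 2 and Corollary 1, layer $1$ has a crossing of $d$-diameter at most $C_0D\kappa m^{1-\eta}$. By symmetry, assume it meets every column.

Let $w=2^j$ be the power of two in $[m^{1-\eta},2m^{1-\eta})$, so $w\le m$. In each column, take $w$ points within $w$ steps of the crossing, together with their copies in the first $q_j$ layers. This gives at least $mw^{1+\theta}/2$ leaves in one $d$-ball of radius $(C_0+2)D\kappa w$. By Lemma 1,
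$$(m/w)^\gamma w^\sigma\le8(C_0+2)D\kappa w.$$
Since $\gamma+1-\sigma=\min\{\gamma,1-\gamma\}$, we obtain
$$D=\Omega\!\left(\frac{(m/w)^{\gamma+1-\sigma}}{k+1}\right)=\Omega\!\left(\frac{m^{\eta\min\{\gamma,1-\gamma\}}}{\log m}\right).$$
Finally, $m\ge\frac12n^{\min\{\gamma,1/2\}}$, which gives the stated exponent. □

### A.6 Proof of Theorem 5

Use the distribution of App. A.5 with $\gamma=1$ and $\theta=0$, so $m=\Theta(\sqrt n)$. The sum in (5) is now at most $8m$. Suppose $d=d_1^{\mathcal T}\le D\,d_1^{\mathcal D}$. We may assume that $1\le D\le\log m$ and that $m$ is large.

Put $\kappa=16Dm$. Horizontal and vertical edges have $d$-length at most $\kappa/2$, and diagonals at most $\kappa$. Take the coloring of Corollary 1. Its components have $d$-diameter at most $R=C_0\kappa m^{1-\eta}\ge\kappa$.

**The components form a tree.** Each triangle meets at most two components. So sending each vertex to its component defines a simplicial map from the square onto the adjacency graph of the components. Components are connected, so every cycle of this graph is the image of a loop. The square is simply connected, and hence the graph is a tree.

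**Many long components.** Put $\ell=\lfloor m/(256D)\rfloor$. Call a component *long* if it meets at least $\ell$ rows or at least $\ell$ columns. By Lemma 1, some two grid points have distance greater than $m^2/5$. Each lies in an $\ell\times\ell$ box, whose $d$-diameter is at most $\ell\kappa\le m^2/16$. Choose points $u,v$ on crossings of these two boxes. They lie in long components, and $d(u,v)\ge m^2/14$.

Let $Q_0\ni u,\dots,Q_p\ni v$ be the path in the tree of components. Each intermediate $Q_i$ separates $Q_0$ from $Q_p$. It is long, since otherwise the complement of its bounding rectangle would be connected and would meet both $Q_0$ and $Q_p$.

Fix a path $\Gamma$ from $u$ to $v$ with at most $2m$ horizontal and vertical edges. It meets each $Q_i$ in some point $x_i$, where $x_0=u$ and $x_p=v$. We have $d(x_i,x_{i+1})\le2R+\kappa\le3R$. So for each integer $j\ge0$ with $8Rj\le m^2/14$, one of these points, say $y_j$, has $d(u,y_j)\in[8Rj,8Rj+3R]$.

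This gives $M\ge m^2/(112R)$ points on $\Gamma$ whose balls $B(y_j,2R)$ are disjoint. Each ball contains a long component and all points within $R/\kappa\le m$ steps of it. It therefore has at least $a=\ell R/\kappa$ leaves. Note that
$$Ma=\Omega(m^2/D^2),\qquad Ma/R=\Omega(m^\eta/D^3).$$

**The cost of $\Gamma$.** In a sampled tree, call $y_j$ *good* if the largest cluster of size at most $8R$ containing $y_j$ includes at least half of $B(y_j,2R)$. By Markov's inequality, each leaf of the ball is missing with probability at most $1/4$. So $y_j$ is good with probability at least $1/2$.

For $s\ge8R$, each maximal cluster of size at most $s$ contains at most $2s/a$ good points. The expected number of edges of $\Gamma$ whose LCA has size greater than $s$ is thus at least $Ma/(4s)-1$. This is at least $Ma/(8s)$ when $s\le Ma/8$. Integrating over $s$,
$$16Dm^2\ge\sum_{e\in\Gamma}d(e)\ge\frac{Ma}8\ln\frac{Ma}{64R}=\Omega\!\left(\frac{m^2\log m}{D^2}\right).$$
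Hence $D=\Omega(\log^{1/3}n)$. □
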